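\documentclass[a4paper]{article}
\usepackage[left=30mm,right=30mm,top=20mm,bottom=22mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}

\title{Self-correcting auction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
We consider the discrete multi-velocity auction model with bids on the real line. In each round the $w$ lowest of $n$ bids win, ties being broken by a fixed priority. Bidder $i$ raises her bid by her velocity $v_i$ after a win and lowers it by $v_i$ after a loss. We ask whether the market remembers a misallocation. Call the auction self-correcting if, whatever winners are imposed during finitely many rounds, all bids eventually return exactly to their undisturbed values. For $w\ne n/2$ we prove that this happens if and only if every velocity exceeds $|u|$, where $u=(2w/n-1)h$ and $h$ is the harmonic mean of the velocities. For $w=n/2$ it happens if and only if $n=2$ or more than half of the bidders have the least velocity. When $0<|u|<\min v_i$ we solve the model: after an explicit transient the bids are given by a formula and, up to a common translation, move as a torus rotation. This yields the exact period for commensurable velocities. If moreover $u>0$ and the $1/v_i$ are rationally independent, the detrended max-price has a stationary law. This law is asymptotically Gaussian with variance $h^2/(3n)$ as $n\to\infty$, provided $(\min v_i-u)/h$ stays bounded away from zero.

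\tableofcontents

\section{Introduction}

When an auction is repeated many times, sellers adapt their bids to past results, and the market can be regarded as a system of particles interacting through their ranks. Pinasco, Saintier and Kind (PSK) \cite{psk} proposed a simple model of this kind. A buyer accepts the $w$ lowest of $n$ bids and rejects the other $\ell=n-w$. Winners then raise their bids by a fixed step, and losers lower theirs by the same step. The highest accepted bid is called the max-price.

Carinci, Ferrari, Franceschini and Manelli \cite{cffm} gave each bidder her own step $v_i$, called her velocity. They found that, if the motion is periodic up to translation, then the bids travel at speed $u=h(w-\ell)/n$, where $h$ is the harmonic mean of the velocities. They computed the period for one velocity, and characterized periodicity for two integer velocities. For three or more velocities periodicity is a hypothesis in their work.

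In this paper we ask whether this market remembers who won. Suppose that for some rounds the buyer chooses the wrong $w$ sellers, by mistake or by favoritism, and then goes back to the rule. A favored seller now bids too high, so she may later have to give her extra wins back. We call the auction \emph{self-correcting} if the compensation is always exact: after finitely many rounds each seller has the bid, and hence the total number of wins, that she would have had without the disturbance. Throughout, the velocities are arbitrary positive reals, ties are broken by a fixed priority, and there is no floor or ceiling for the bids.

We give a complete answer (Theorem \ref{class}). If $w\ne\ell$, the auction is self-correcting exactly when $|u|<\min v_i$. If $w=\ell$, so that $u=0$, the criterion is different. Every orbit ends in a cycle of period two, and the auction is self-correcting exactly when $n=2$ or more than half of the bidders have the least velocity. For instance, a balanced market with four or more distinct velocities can keep a mistake forever, while a slowly drifting one always erases it.

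The proof solves the model for $0<|u|<\min v_i$. Each bid, reduced modulo twice its velocity, evolves independently of the outcomes, and so does a weighted barycenter. We show that after a transient these data determine all the bids, and we give a formula which recovers the bidders one at a time, from the slowest to the fastest (Theorems \ref{main} and \ref{formula}). Our bound on the transient involves the initial spread, the drift and the extreme velocities, but not the number of bidders. It follows that the attractor is a fundamental domain of a lattice, on which the auction acts as a torus rotation. For commensurable velocities all cycles have the same period, the least common denominator of the numbers $(1-|u|/v_i)/2$. When $|u|\ge\min v_i$, an explicit set of slow bidders is left behind and these results apply to the others.

We then study the max-price for $0<u<\min v_i$. With a single velocity it can oscillate forever with the amplitude of one step, however large $n$ is. Heterogeneity removes this oscillation. In a large market whose opening bids and velocities have a joint density, supported in a compact set where the velocities exceed $u$, the max-price approaches a straight line (Theorem \ref{lln}). For finite $n$ and rationally independent $1/v_i$, the deviation from the trend has a stationary law. If $(\min v_i-u)/h$ is bounded away from zero, this law is exponentially close to that of a rescaled sum of uniform variables, in which the velocities enter only through $h$ (Theorem \ref{law}). Thus the harmonic mean, which fixes the speed of the price, also fixes its standard deviation, asymptotically $h/\sqrt{3n}$. No randomness is assumed here.

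The closest earlier results concern error diffusion, a greedy algorithm associated with a polytope. The auction is an instance in which the polytope has $\binom nw$ vertices in dimension $n-1$; see Remark \ref{ed}. For acute simplices and an ergodic rotation, Adler, Nowicki, \'Swirszcz, Tresser and Winograd \cite{anstw} proved that there is an absorbing fundamental domain. This gives such a domain for the auction when $\min(w,\ell)=1$, $0<|u|<\min v_i$ and the $1/v_i$ are rationally independent. See also Volk \cite{volk} for translations of $d+1$ pieces in dimension $d$. For the regular simplex the algorithm is Frege's election method. Conze, Janson and \"Oberg \cite{cjo} describe its attractor, explicitly for three parties, and Huang and Tian \cite{ht} obtain its least period for rational data. Our argument allows any number of winners and needs no arithmetic hypothesis. It uses a special feature of the auction, namely that a win exactly cancels a loss. We also borrow two classical ideas: the rounding rule of Webster and Sainte-Lagu\"e \cite{by,janson}, and Loynes' method of looking back to an extremal time \cite{loynes}.

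Section \ref{s2} defines the model and the rounding. Section \ref{s3} shows that in a rising market repeated losses disappear. Section \ref{s4} contains the solution and the period. Section \ref{s5} treats the remaining parameters and completes the classification, and Section \ref{s6} is devoted to the max-price.

\section{Multi-velocity model}\label{s2}

We first describe the dynamics and the quantities that no allocation can alter. We then choose a reference configuration for each value of these quantities.

\subsection{Evolution}

Fix integers $w,\ell\ge1$, put $n=w+\ell$, and fix velocities $0<v_1\le\dots\le v_n$. The learning parameter $\gamma$ of \cite{cffm} is absorbed in the velocities. Fix also a priority order on the bidders, unrelated to their velocities.

\paragraph{Ties.} A \emph{marked price} is a pair $(a,i)$ formed by a real number and a bidder. We write $(a,i)\prec(a',j)$ if $a<a'$, or if $a=a'$ and $i$ has priority over $j$. This is a total order. Adding a real number to marked prices keeps their marks and their order. In formulas with $\prec$ or $\preceq$, the $i$-th coordinate of a vector carries the mark $i$. The signs $<$ and $\le$ ignore the marks.

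\medskip
Given bids $b\in\RR^n$, the $w$ lowest for $\prec$ win and the others lose. Define
\[
(Tb)_i:=\begin{cases}b_i+v_i&\text{if $i$ wins,}\\ b_i-v_i&\text{if $i$ loses.}\end{cases}
\]
Round $t=0,1,\dots$ is played with the bids $b(t):=T^tb(0)$. The max-price $q_t$ is the highest winning bid of that round, with its mark. Changing the sign of all bids and reversing the priority exchanges $w$ and $\ell$. We call this symmetry \emph{reflection}.

Define the harmonic mean, the drift and the weighted barycenter of $x\in\RR^n$ by
\[
h:=\frac n{\sum_i1/v_i},\qquad u:=\frac{w-\ell}n\,h,\qquad \bar x:=\frac hn\sum_{i=1}^n\frac{x_i}{v_i}.
\]
Then $|u|<h\le v_n$ and $\bar b(t)=\bar b(0)+ut$. We write $m$ and $M$ for the lowest and highest opening bids, and $\Delta:=M-m$ for their spread.

\subsection{Misallocations}

Let
\[
\Lambda:=\Bigl\{(2v_1k_1,\dots,2v_nk_n):k\in\ZZ^n,\ \sum_ik_i=0\Bigr\},\qquad
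\omega:=(v_1,\dots,v_w,-v_{w+1},\dots,-v_n).
\]
We call $x+\Lambda$ the \emph{class} of $x$. It is determined by $\bar x$ and the residues of $x_i$ modulo $2v_i$. Whichever $w$ bidders are declared winners of a round, the bids move by a vector of $\omega+\Lambda$. In particular,
\begin{equation}\label{cl}
b(t)\in b(0)+t\omega+\Lambda .
\end{equation}

\begin{definition}
The auction is \emph{self-correcting} if $b-b'\in\Lambda$ implies $T^tb=T^tb'$ for all large $t$.
\end{definition}

This is the property described in the introduction. Indeed, a disturbed history stays in the class of the undisturbed one. Conversely, each generator $2v_ie_i-2v_je_j$ of $\Lambda$ is the difference of the displacements of two allocations. Hence any two points of a class can be reached from common opening bids by the same number of imposed allocations.

\subsection{Rounding}

Call $y\in\RR^n$ \emph{tight} if $y_i-v_i\prec y_j+v_j$ for all $i,j$. Let $V$ be the set of tight vectors.

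\begin{lemma}[Rounding]\label{round}
The class of $x$ contains exactly one tight vector $\hat x$. Moreover:
\begin{itemize}
\item[i)] if $x_i<\hat x_i$, then $x_i+v_i\prec x_j-v_j$ for some $j$;
\item[ii)] if $x_i>\hat x_i$, then $x_j+v_j\prec x_i-v_i$ for some $j$.
\end{itemize}
\end{lemma}

\begin{proof}
The marked prices $x_i+(2k+1)v_i$, with $1\le i\le n$ and $k\in\ZZ$, can be arranged in an increasing doubly infinite sequence. For a term $\zeta$ of it, let $y_i$ be the point of $x_i+2v_i\ZZ$ with $y_i-v_i\preceq\zeta\prec y_i+v_i$. Then $y$ is tight. Passing to the next term increases the integer $\sum_i(y_i-x_i)/(2v_i)$ by one. So this integer vanishes for some $\zeta$, and we take the corresponding $y$ as $\hat x$.

If $x\ne\hat x$, then $x-\hat x$ has coordinates of both signs. Whenever $x_i<\hat x_i$ and $x_j>\hat x_j$,
\[
x_i+v_i\preceq\hat x_i-v_i\prec\hat x_j+v_j\preceq x_j-v_j .
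\]
This proves i) and ii). It also shows that no other point of the class is tight.
\end{proof}

Thus all coordinates are rounded towards a common level, which is adjusted to give the right total, as in the Sainte-Lagu\"e method. Let $z(x):=\max_i(\hat x_i-v_i)$, a marked price. Then
\begin{equation}\label{zb}
\hat x_i-v_i\preceq z(x)\prec\hat x_i+v_i,\qquad |z(x)-\bar x|\le h,\qquad|\hat x_i-\bar x|\le2v_n .
\end{equation}
The second bound is the weighted average of $|\hat x_i-z(x)|\le v_i$, and the third follows from the first two.

\section{Repeated losses}\label{s3}

Here we prove that nobody loses twice in a row once the max-price has exceeded all the opening bids. For $t\ge1$, let $R_t$ be the set of bidders who lose both rounds $t-1$ and $t$.

\begin{lemma}\label{rep}
For any $w,\ell$ and $t\ge1$:
\begin{itemize}
\item[i)] if $R_t=\emptyset$, then $R_{t+1}=\emptyset$;
\item[ii)] if $i\in R_{t+1}$, then either $i\in R_t$ and $b_i(t+1)<b_i(t)$, or $b_i(t+1)\preceq q_{t-1}$;
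\item[iii)] if $i\in R_t$, then $q_t\le b_i(t)\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
i) If $R_t=\emptyset$, then $b(t+1)\ge b(t-1)$ coordinatewise. A loser $i$ of round $t$ won round $t-1$, so $b_i(t+1)=b_i(t-1)$. Everyone who was above her at time $t-1$ is again above her at time $t+1$. Hence she wins round $t+1$.

ii) Bidder $i$ loses round $t$, so $b_i(t+1)<b_i(t)$. If $i\notin R_t$, she won round $t-1$, and $b_i(t+1)=b_i(t-1)\preceq q_{t-1}$.

iii) The first inequality holds for every loser. The second is clear for $t=1$, and we proceed by induction. Let $i\in R_{t+1}$. In the first case of ii), $b_i(t+1)<b_i(t)\le M$. In the second, either $t=1$ or, by i), $R_{t-1}\ne\emptyset$. In both events $b_i(t+1)\le q_{t-1}\le M$.
\end{proof}

\begin{proposition}[Rising market]\label{rise}
Let $w>\ell$ and $t_0:=\lfloor(\Delta+2v_n)/u\rfloor+1$. Then $b_i(t)\ge m-v_i$ for all $i$ and $t\ge0$. For $t\ge t_0$ we have $R_t=\emptyset$ and
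\begin{align}
q_t&\ge\bar b(t)-2v_n,\label{ql}\\
q_t&=\max_j\bigl(b_j(t+1)-v_j\bigr),\label{qmax}
\end{align}
where \eqref{qmax} is an identity of marked prices.
\end{proposition}

\begin{proof}
Since $w>\ell$, for each $t\ge1$ someone wins both rounds $t-1$ and $t$. By the reflection of Lemma \ref{rep} iii), her bid at time $t$ is at least $m$. So $q_t\ge m$ for all $t\ge0$. A bid is therefore lowered only when it is at least $m$, which gives $b_i(t)\ge m-v_i$.

Let $\sigma$ be the supremum of the times with $R_t\ne\emptyset$, and $\sigma=0$ if there are none. By Lemma \ref{rep}, $q_t\le M$ for $t\le\sigma$. In those rounds a bid is raised only when it is at most $M$, so
\begin{equation}\label{early}
b_i(t)\le M+v_i\qquad\text{for }t\le\sigma+1 .
\end{equation}
As $\bar b(t)\ge m+ut$, we get $\sigma+1\le(\Delta+v_n)/u<t_0$.

Let $t>\sigma$. A loser $i$ of round $t$ won round $t-1$. The max-price changes by at most $v_n$ per round, so $b_i(t)\le q_{t-1}+v_n\le q_t+2v_n$. The same bound is obvious for winners. This proves \eqref{ql}, and hence $q_t>M$ for $t\ge t_0$.

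Fix $t\ge t_0$. The maximum in \eqref{qmax}, restricted to the winners of round $t$, equals $q_t$. It remains to show that $b_j(t)-2v_j\preceq q_t$ for every loser $j$. For $s\ge\sigma$ we have $b(s+2)\ge b(s)$, and so $q_{s+2}\succeq q_s$. Suppose that $b_j(s+2)>b_j(s)$ for some $s\in[\sigma,t-2]$ with the parity of $t$, and take the last such $s$. Then $j$ won round $s$, and
\[
b_j(t)-2v_j=b_j(s)\preceq q_s\preceq q_t .
\]
If there is no such $s$, then $b_j(t)$ equals $b_j(\sigma)$ or $b_j(\sigma+1)$, and \eqref{early} gives $b_j(t)-2v_j<M<q_t$.
\end{proof}

If $i$ loses round $t-1$, then $q_{t-1}\prec b_i(t)+v_i$. So \eqref{qmax} implies:
\begin{equation}\label{key}
\text{if $i$ loses round $t-1\ge t_0$, then }\ b_j(t)-v_j\prec b_i(t)+v_i\ \text{ for all }j .
\end{equation}

\section{Solution of the discrete model}\label{s4}

Throughout this section we assume
\begin{equation}\label{H}
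0<u<v_1,\qquad\text{and we put }\ \delta:=v_1-u .
\end{equation}
The case $-v_1<u<0$ follows by reflection. We show that the bids keep returning to the tight vector of their class, at times which can be read from the class alone.

\subsection{Loss of memory}

For $x\in\RR^n$, let $\kappa(x)$ be the least integer $k\ge0$ minimizing the marked price $z(x-k\omega)+kv_1$. By \eqref{zb} this price is within $h$ of $\bar x+k\delta$. Hence the minimum exists and $\kappa(x)\le2h/\delta$. Define
\[
\Phi(x):=T^{\kappa}\bigl(\widehat{x-\kappa\omega}\bigr),\qquad\kappa=\kappa(x).
\]
The vector $\Phi(x)$ belongs to the class of $x$ and depends only on that class. With $\one=(1,\dots,1)$, we also have $\Phi(x+a\one)=\Phi(x)+a\one$ for $a\in\RR$.

\begin{theorem}[Loss of memory]\label{main}
Assume \eqref{H}. For any opening bids,
\[
b(t)=\Phi\bigl(b(0)+t\omega\bigr)\qquad\text{for all }\ t\ge t_*:=(2\Delta+8v_n)\Bigl(\frac1u+\frac1\delta\Bigr).
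\]
In particular, the auction is self-correcting.
\end{theorem}

\begin{proof}
Write $\hat b(r)$ for the rounding of $b(r)$, and $z_r:=z(b(r))$. Fix $t\ge t_*$ and let $s:=t-\kappa(b(t))$. Since $t_0\le(\Delta+3v_n)/u$ and $\kappa\le2v_n/\delta$,
\begin{equation}\label{late}
s\ge t_0+(2\Delta+6v_n)/\delta .
\end{equation}
By \eqref{cl} and the definition of $\kappa$,
\begin{equation}\label{rec}
z_s\preceq z_r+(s-r)v_1\qquad\text{for }0\le r\le s .
\end{equation}
It suffices to show that $b(s)=\hat b(s)$. These vectors have the same barycenter, so it is enough to prove $b_i(s)\ge\hat b_i(s)$ for each $i$.

{\bf Case 1.} Bidder $i$ wins all the rounds $t_0,\dots,s-1$. We have $b_i(t_0)\ge m-v_n$ by Proposition \ref{rise}, and $\bar b(t_0)\le M+\Delta+3v_n$. Each win increases $b_i-\bar b$ by at least $\delta$. By \eqref{late} and \eqref{zb},
\[
b_i(s)-\bar b(s)\ge-2\Delta-4v_n+\delta(s-t_0)\ge2v_n\ge\hat b_i(s)-\bar b(s).
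\]

{\bf Case 2.} She loses one of these rounds. Let $r-1$ be the last one. By \eqref{key} and Lemma \ref{round} i), $b_i(r)\ge\hat b_i(r)$. Hence $b_i(s)\ge\hat b_i(r)+(s-r)v_1$. By \eqref{zb} and \eqref{rec},
\[
\hat b_i(s)-v_i\preceq z_s\preceq z_r+(s-r)v_1\prec\hat b_i(r)+v_i+(s-r)v_1\preceq b_i(s)+v_i .
\]
Both ends carry the mark $i$, so $b_i(s)-\hat b_i(s)>-2v_i$. This difference is an integer multiple of $2v_i$, and therefore it is nonnegative.
\end{proof}

Let $\cA:=\Phi(\RR^n)$. By the theorem, every orbit lies in $\cA$ from time $t_*$ on.

\begin{corollary}[The attractor]\label{tile}
Assume \eqref{H}. The set $\cA$ contains exactly one point of each class, and
\[
T\Phi(x)=\Phi(x+\omega).
\]
Thus the projection of $\cA/\RR\one$ onto the $(n-1)$-dimensional torus $\RR^n/(\Lambda+\RR\one)$ is a bijection, which carries $T$ to the rotation by $\omega$. Moreover, $\cA=T^\tau V$ for every integer $\tau\ge12v_n(1/u+1/\delta)$. In particular, $\cA$ is a finite union of convex polyhedra, not necessarily closed, and the spread is bounded on $\cA$.
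\end{corollary}

\begin{proof}
The first assertion follows from the properties of $\Phi$ listed above. A tight vector has spread at most $2v_n$. Applying Theorem \ref{main} to $y=\widehat{x-\tau\omega}$ gives $T^\tau y=\Phi(x)$ and $T^{\tau+1}y=\Phi(x+\omega)$. Finally, $V$ is defined by finitely many linear inequalities, and $T$ is a translation on each of finitely many sets of that type.
\end{proof}

\begin{remark}\label{ed}
Among the $\binom nw$ possible allocations, the auction selects one which minimizes $\sum_i(b_i-\bar b)^2/v_i$ after the update. So in the frame of the barycenter it is error diffusion with constant input, on the convex hull of the possible displacements. This polytope is a hypersimplex, and it is a simplex only if $\min(w,\ell)=1$.
\end{remark}

\subsection{Explicit formula}

The definition of $\Phi$ still involves at most $2h/\delta$ rounds of the auction. We now remove them. Fix $x\in\RR^n$ and consider the orbit $b(t)=\Phi(x+t\omega)$, $t\in\ZZ$. Let $y^i(s)$ be the vector of $x+s\omega+\Lambda$ whose first $i-1$ coordinates are $b_1(s),\dots,b_{i-1}(s)$ and whose remaining coordinates form a tight vector. It exists and is unique, by Lemma \ref{round} applied to the bidders $i,\dots,n$.

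\begin{theorem}[Bid evolution]\label{formula}
Assume \eqref{H}. For $i=1,\dots,n$ and $t\in\ZZ$,
\[
b_i(t)=\min_{s\le t}\bigl[\,y^i_i(s)+(t-s)v_i\,\bigr].
\]
\end{theorem}

The right side involves only $x$ and the trajectories of the bidders $1,\dots,i-1$. So the formula determines all bids recursively, starting from $y^1(s)=\widehat{x+s\omega}$.

\begin{proof}
The spread of the orbit is bounded. Starting the auction in the remote past, we see that \eqref{key} holds for all $t\in\ZZ$. Each win increases $b_j-\bar b$ by at least $\delta$, so every bidder has lost some round before any given time.

Let $j\ge i$, and let $r-1$ be the last round before time $t$ lost by $j$. Since $v_i\le v_j$, \eqref{key} gives
\[
b_i(t)-v_i\preceq b_i(r)-v_i+(t-r)v_j\prec b_j(r)+v_j+(t-r)v_j=b_j(t)+v_j .
\]
By Lemma \ref{round} ii) for the bidders $i,\dots,n$, we get $b_i(t)\le y_i^i(t)$ for all $t$. By \eqref{key} and part i) of the same lemma, equality holds whenever $i$ loses round $t-1$. Hence, for $s\le t$,
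\[
b_i(t)\le b_i(s)+(t-s)v_i\le y^i_i(s)+(t-s)v_i .
\]
Both inequalities are equalities when $s-1$ is the last round before time $t$ lost by $i$.
\end{proof}

\subsection{Periodicity}

Put
\[
\lambda_i:=\frac12\Bigl(1-\frac u{v_i}\Bigr).
\]
We call an integer $K\ge1$ a \emph{period} of an orbit if $b(t+K)-b(t)\in\RR\one$ for all large $t$.

\begin{theorem}[Exact period]\label{per}
Assume \eqref{H}. In every orbit, bidder $i$ loses $\lambda_it+O(1)$ of the first $t$ rounds. If all the ratios $v_i/v_j$ are rational, the least period of every orbit is the least common denominator of $\lambda_1,\dots,\lambda_n$. Otherwise no orbit has a period.
\end{theorem}

\begin{proof}
After $L$ losses in $t$ rounds, $b_i(t)=b_i(0)+(t-2L)v_i$. Also $b_i(t)=ut+O(1)$, because the spread is bounded. This gives the first assertion.

Let $b\in\cA$. If $T^Kb=b+a\one$, then $a=Ku$, by comparing barycenters. Both $T^Kb$ and $b+Ku\one$ lie in $\cA$. So they coincide if and only if they are in the same class, that is, $K(\omega-u\one)\in\Lambda$. The numbers $(\omega_i-u)/(2v_i)$ have sum zero and equal $\lambda_i$ or $\lambda_i-1$. Hence $K$ is a period if and only if all $K\lambda_i$ are integers. Finally, $u/v_i=(w-\ell)/\sum_j(v_i/v_j)$, so the $\lambda_i$ are all rational exactly when the ratios are.
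\end{proof}

For a single velocity $\lambda_i=\ell/n$, and the period is $n/\gcd(w,\ell)$. This agrees with \cite[Lemma 3.2]{cffm}, where it is halved in one symmetric case because the bidders are unlabelled.

\begin{example}
Take $v=(1,2,3)$ and $w=2$, with priority to lower indices. Then $u=6/11$ and $\lambda=(5,8,9)/22$. From $b(0)=(0,0,0)$ the successive losers are
\[
3,2,1,3,2,3,2,1,3,2,3,1,2,3,2,3,1,2,3,1,3,2,
\]
and $b(22)=(12,12,12)$. The vector $b(20)=(10,12,12)$ is tight. The next one, $b(21)=(11,14,9)$, has rounding $(13,10,9)$. So $\cA\ne V$, and the minimum over past times in Theorem \ref{formula} is needed.
\end{example}

\section{Separation and balanced auctions}\label{s5}

It remains to consider $|u|\ge v_1$ and $u=0$. In both cases a misallocation can be permanent.

\subsection{Separation of slow bidders}

Let $w>\ell$. There is a unique $c\in(0,v_n)$ with
\begin{equation}\label{c}
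\sum_{i=1}^n\min\{1,c/v_i\}=w-\ell ,
\end{equation}
since the left side increases continuously and strictly from $0$ to $n$ on $[0,v_n]$. Let $d$ be the number of bidders with $v_i\le c$.

\begin{proposition}[Separation]\label{sep}
Let $w>\ell$. In every orbit, the bidders $1,\dots,d$ lose only finitely many rounds. Afterwards the others evolve as an auction with $w-d$ winners and $\ell$ losers, which has drift $c$ and satisfies \eqref{H}.
\end{proposition}

\begin{proof}
If $u<v_1$, then $c=u$ and $d=0$. Let $u\ge v_1$. Then $w-\ell\ge\sum_iv_1/v_i>1$, so $c\ge v_1$ and $w-1>\ell$. Suppose that bidder $1$ loses a round $t\ge t_0$, after $L$ earlier losses. By \eqref{ql},
\[
b_1(0)+(t-2L)v_1\ge q_t\ge m+ut-2v_n ,
\]
whence $2Lv_1\le\Delta+2v_n$. So she loses finitely often. After her last loss the others form an auction with $w-1$ winners and $\ell$ losers, for which \eqref{c} has the same solution. We conclude by induction on $n$.
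\end{proof}

The following extends \cite[Proposition 6.4]{cffm} from two velocities to any number.

\begin{corollary}
Let $w\ne\ell$. An orbit has a period if and only if $|u|\le v_1$ and all the ratios $v_i/v_j$ are rational.
\end{corollary}

\begin{proof}
By reflection let $u>0$. For $u<v_1$ this is Theorem \ref{per}. For $u>v_1$, bidder $1$ cannot keep up with the barycenter. For $u=v_1$ we have $c=v_1$, and the bidders $1,\dots,d$ eventually advance by $c$ in each round. By Theorem \ref{per}, the others have a period exactly when $c/v_i$ is rational for all $i>d$.
\end{proof}

\subsection{Balanced auctions}

\begin{proposition}[Period two]\label{two}
If $w=\ell$, then in every orbit $b(t+2)=b(t)$ for all large $t$.
\end{proposition}

\begin{proof}
Suppose that $R_t\ne\emptyset$ for all $t$. By Lemma \ref{rep}, $q_t\le M$, and so $b_i(t)\le M+v_i$ for all $t$. The barycenter is constant, so the bids are also bounded below. As $b_i(t)\in b_i(0)+v_i\ZZ$, the orbit enters a cycle. Extend this cycle to all integer times, and choose $t$ and $i\in R_{t+1}$ with $b_i(t+1)$ maximal for $\prec$. Both cases of Lemma \ref{rep} ii) contradict maximality, the second because $q_{t-1}\prec b_j(t-1)$ for $j\in R_{t-1}$.

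Hence $R_t=\emptyset$ for all large $t$. Since $w=\ell$, the losers of each round are then exactly the winners of the next.
\end{proof}

\subsection{Classification}

\begin{theorem}[Self-correcting auctions]\label{class}
The auction is self-correcting if and only if one of the following holds:
\begin{itemize}
\item[a.] $0<|u|<v_1$;
\item[b.] $w=\ell$, and either $n=2$ or $v_1=\dots=v_{w+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step I.} Let $w\ne\ell$, and by reflection $u>0$. If $u<v_1$, apply Theorem \ref{main}. If $u\ge v_1$, take any $b$. By Proposition \ref{sep}, bidder $1$ loses a finite number $L$ of rounds in its orbit. The vector $b':=b-2(L+1)(v_1e_1-v_2e_2)$ is in the class of $b$, and $(T^tb')_1\le b_1'+tv_1<(T^tb)_1$ for all $t$.

{\bf Step II.} Assume b. By Proposition \ref{two} and Lemma \ref{round}, it suffices to show that $T^2b=b$ implies that $b$ is tight. Let $S$ be the set of winners of $b$. Winners and losers exchange roles in the next round, so
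\[
b_i\prec b_j,\qquad b_j-v_j\prec b_i+v_i\qquad(i\in S,\ j\notin S).
\]
This gives the tightness inequalities between a winner and a loser, and settles $n=2$. If $v_{w+1}=v_1$, there are $i_0\in S$ and $j_0\notin S$ with velocity $v_1$. For $i,i'\in S$ and $j,j'\notin S$ we get
\[
b_i-v_i\prec b_{j_0}-v_1\prec b_{i'}+v_{i'},\qquad b_j-v_j\prec b_{i_0}+v_1\prec b_{j'}+v_{j'} .
\]

{\bf Step III.} Let $w=\ell\ge2$ and $v_{w+1}>v_1=:a$. We construct two distinct fixed points of $T^2$ in one class. Choose a set $S$ of $w$ bidders and open intervals $I_i$ of lengths $v_i$. Let $b_i$ be the left end of $I_i$ for $i\in S$, and the right end otherwise. If $I_i$ meets $I_j$ whenever $i\in S$ and $j\notin S$, then $0<b_j-b_i<v_i+v_j$ for these pairs, and $T^2b=b$. Below, every interval not specified is centered at $0$.

If $v_2=a$, take $S=\{1,\dots,w\}$, $I_1=(-3a/2,-a/2)$ and $I_2=(a/2,3a/2)$. The intervals meet as required, because $v_j>a$ for $j>w$. Exchanging $I_1$ and $I_2$ gives a second fixed point, which differs from the first by $2v_1e_1-2v_2e_2\in\Lambda$.

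If $v_2>a$, choose $a/2<\rho<v_2/2$ and take the two configurations
\[
\begin{array}{c|c|c|c}
S&I_1&I_2&I_n\\\hline
\{1,\dots,w\}&(-3a/2,-a/2)&(\rho,\rho+v_2)&(-\rho,v_n-\rho)\\
(\{1,\dots,w\}\setminus\{2\})\cup\{n\}&(a/2,3a/2)&(\rho-v_2,\rho)&(-\rho-v_n,-\rho)
\end{array}
\]
The centered intervals contain $[-\rho,\rho]$, so they meet all the others. In the first row $I_n$ contains $(-\rho,\rho]$, so it meets $I_1$ and $I_2$. In the second row $I_2$ contains $[-\rho,\rho)$, so it meets $I_1$ and $I_n$. The two bid vectors differ by $2v_1e_1-2v_ne_n\in\Lambda$.
\end{proof}

In particular, the PSK model with a single velocity is always self-correcting on the line.

\section{Max-price fluctuations}\label{s6}

We assume \eqref{H} again and study the deviation of the max-price from its linear trend,
\[
X_t:=q_t-\bar b(0)-(t+1)u .
\]
For $-v_1<u<0$, reflection gives the corresponding results for the lowest losing bid.

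\subsection{An equation for the max-price}

Let $\psi(a):=1-2\{a\}$, where $\{a\}$ is the fractional part, and define
\[
Z(x):=z(x)-\bar x,\qquad\theta_i(x):=\frac{\bar x-x_i+v_i}{2v_i}\bmod1 .
\]
The map $\theta$ identifies the torus $\RR^n/(\Lambda+\RR\one)$ with $\{\theta\in(\RR/\ZZ)^n:\sum_i\theta_i=n/2\}$, and $\theta(x+\omega)=\theta(x)-\lambda$. Put $Z_t:=Z(b(0)+t\omega)$ for $t\in\ZZ$.

\begin{lemma}\label{eq}
For $x\in\RR^n$ and $a\in\RR$,
\begin{equation}\label{Z}
Z(x)\le a\quad\Longleftrightarrow\quad\frac ah+\frac1n\sum_{i=1}^n\psi\Bigl(\theta_i(x)+\frac a{2v_i}\Bigr)\ge0 .
\end{equation}
If $|Z(x-k\omega)|<\delta/2$ for all integers $0\le k\le2h/\delta$, then $\Phi(x)=\hat x$. If this hypothesis holds for $x=b(t+1)$ with $t\ge t_*$, then $X_t=Z_{t+1}$.
\end{lemma}

\begin{proof}
Let $x_i'$ be the point of $x_i+2v_i\ZZ$ with $x_i'-v_i\le\bar x+a<x_i'+v_i$. Explicitly,
\[
x_i'=\bar x+a+v_i\,\psi\bigl(\theta_i(x)+a/(2v_i)\bigr).
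\]
So the expression in \eqref{Z} equals $\frac1n\sum_i(x_i'-\hat x_i)/v_i$. If $z(x)\le\bar x+a$, then \eqref{zb} gives $x'\ge\hat x$. Otherwise it gives $x'\le\hat x$, with strict inequality at the mark of $z(x)$. This proves \eqref{Z}.

Next, $z(x-k\omega)+kv_1=\bar x+k\delta+Z(x-k\omega)$ as real numbers. Under the hypothesis this is smallest at $k=0$, so $\kappa(x)=0$. The last assertion follows from Theorem \ref{main} and \eqref{qmax}.
\end{proof}

Relation \eqref{Z} plays the role of the implicit equation for the max-price in the continuous single-velocity model \cite[Theorem 2.2]{cffm}.

\subsection{Law of large numbers}

We first let $n$ grow with the step sizes kept of order one. Here it matters that $t_*$ does not grow with $n$.

\begin{theorem}[Damping of price cycles]\label{lln}
Consider a sequence of auctions with $n\to\infty$ and $w/n\to p$. Suppose that the pairs $(b_i(0),v_i)$ lie in $[0,1]\times[v_-,v_+]$, with $v_->0$, and that their empirical distribution converges weakly to $\mu$. Assume that under $\mu$ the conditional law of $v$ given $b$ has a density. Put
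\[
u_\mu:=\frac{2p-1}{\int v^{-1}d\mu},\qquad\bar b_\mu:=\frac{\int bv^{-1}d\mu}{\int v^{-1}d\mu},
\]
and assume $0<u_\mu<v_-$. Then
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\bigl|q_t-\bar b_\mu-(t+1)u_\mu\bigr|=0 .
\]
\end{theorem}

\begin{proof}
We have $u\to u_\mu$ and $\bar b(0)\to\bar b_\mu$. So for large $n$, \eqref{H} holds, and $t_*$ and $2h/\delta$ are bounded uniformly in $n$. Modulo one,
\[
\theta_i(b(0)+t\omega)=\frac{\bar b(0)+tu-b_i(0)}{2v_i}+\frac{1-t}2 .
\]
Fix $t$ and $a$ with $\bar b_\mu+tu_\mu+a>1$. As $n\to\infty$, the average in \eqref{Z} at $x=b(0)+t\omega$ converges to
\[
I(t,a):=\int\psi\Bigl(\frac{\bar b_\mu+tu_\mu+a-b}{2v}+\frac{1-t}2\Bigr)\,\mu(db,dv),
\]
since $\psi$ is bounded and its argument is $\mu$-almost surely not an integer. Given $b$, the variable $1/(2v)$ has a density, and $\psi$ is periodic with mean zero. By the Riemann--Lebesgue lemma for periodic functions, the conditional integral tends to zero as $t\to\infty$ along each parity. By dominated convergence, $I(t,a)\to0$.

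Fix $0<a<(v_--u_\mu)/2$. For all large $t$ we have $|I(t,\pm a)|<a/v_+$. For each such $t$, \eqref{Z} gives $|Z_t|\le a<\delta/2$ when $n$ is large. Lemma \ref{eq} needs this at a bounded number of consecutive times. Hence $\limsup_n|X_t|\le a$ for all large $t$, and $a$ is arbitrarily small.
\end{proof}

\subsection{Stationary law}

Now fix $n$ and average over time. Let $\eps:=\delta/(2h)$, so that $0<\eps<1/2$.

\begin{theorem}[Law of the max-price]\label{law}
Assume \eqref{H}, and let $1/v_1,\dots,1/v_n$ be linearly independent over $\QQ$. For any opening bids, the empirical distribution of $X_0,\dots,X_{N-1}$ converges weakly as $N\to\infty$ to a law which does not depend on them. Its total variation distance from the law of
\begin{equation}\label{IH}
-\frac hn\,(1+U_1+\dots+U_{n-1}),
\end{equation}
where the $U_i$ are independent and uniform on $[-1,1]$, is at most $14\,\eps^{-1}e^{-3n\eps^2/2}$.
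\end{theorem}

\begin{proof}
Let $Y(x):=\max_j(\Phi_j(x)-v_j)-\bar x$. By Theorem \ref{main} and \eqref{qmax}, $X_t=Y(b(0)+(t+1)\omega)$ for $t\ge t_*$. By Corollary \ref{tile}, $Y$ is a bounded function on the torus, continuous outside a null set.

The phases $\theta_1,\dots,\theta_{n-1}$ are coordinates on the torus. Suppose that $\sum_{i<n}k_i\lambda_i\in\ZZ$ with integers $k_i$. Then for some integer $k$,
\[
\sum_{i<n}k_i\frac u{v_i}=k=\frac k{w-\ell}\sum_{i\le n}\frac u{v_i}.
\]
Independence forces $k=0$, and then all $k_i=0$. By Weyl's theorem every orbit of the rotation is equidistributed. So the empirical distribution converges to the law of $Y$ under the uniform probability $\PP$ on the torus.

We next compute the law of $Z$. The representation is the one found by Janson for divisor methods \cite[Theorem 3.7]{janson}. Realize $\PP$ as normalized Lebesgue measure on $V\cap\{\bar x=0\}$, and split this set according to the mark $J$ of $z(x)$. On each piece put $U_i:=(x_i-z(x))/v_i$. Then $U_J=1$, and $(U_i)_{i\ne J}$ maps the piece affinely and bijectively onto $[-1,1]^{n-1}$, up to boundaries. Since $0=\bar x=z(x)+\frac hn\sum_iU_i$, the variable $Z$ has the law \eqref{IH}.

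We have $\EE e^{\beta U_i}\le e^{\beta^2/6}$ for a uniform variable. Markov's inequality with $\beta=3\eps$ gives
\[
\PP(|Z|\ge\delta/2)\le2\exp\bigl(\beta-\beta n\eps+n\beta^2/6\bigr)\le9e^{-3n\eps^2/2}.
\]
By Lemma \ref{eq} and the invariance of $\PP$ under the rotation,
\begin{equation}\label{YZ}
\PP(Y\ne Z)\le(1+\eps^{-1})\,\PP(|Z|\ge\delta/2)\le14\,\eps^{-1}e^{-3n\eps^2/2},
\end{equation}
which bounds the total variation distance.
\end{proof}

\subsection{Gaussian fluctuations}

Let $X^*_s:=Y(x+s\omega)$, $s\in\ZZ$, with $x$ uniform on the torus. Under the hypotheses of Theorem \ref{law}, equidistribution shows that this stationary process is the finite-dimensional limit of $(X_{t+s})_s$, when $t$ is uniform in $\{0,\dots,N-1\}$ and $N\to\infty$.

\begin{theorem}[Central limit theorem for the max-price]\label{clt}
Consider a sequence of auctions satisfying the hypotheses of Theorem \ref{law}, with $n\to\infty$ and $\eps$ bounded away from zero. Suppose that the empirical distribution of $\lambda_1,\dots,\lambda_n$ converges weakly to $\nu$. Then the finite-dimensional distributions of $(\sqrt{3n}\,X^*_s/h)_{s\in\ZZ}$ converge to those of a centered stationary Gaussian process $\xi$ with
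\[
\operatorname{Cov}(\xi_0,\xi_s)=\int\bigl(1-6\{s\lambda\}(1-\{s\lambda\})\bigr)\,\nu(d\lambda).
\]
\end{theorem}

\begin{proof}
By \eqref{YZ} we may replace $Y$ by $Z$. Fix finitely many times $s$ and real numbers $a_s$. By \eqref{Z}, the event $\sqrt{3n}\,Z(x+s\omega)/h\le a_s$ is the event $G_s\le a_s$, where
\[
G_s:=-\sqrt{\frac3n}\,\sum_{i=1}^n\psi\Bigl(\theta_i-s\lambda_i+\frac{a_sh}{2v_i\sqrt{3n}}\Bigr).
\]
The term $i=n$ is $O(n^{-1/2})$. The others are independent, centered and $O(n^{-1/2})$, because $\theta_1,\dots,\theta_{n-1}$ are independent and uniform. Since $h/v_i\le1/(2\eps)$, the shifts containing $a_s$ tend to zero uniformly in $i$. Also
\[
3\int_0^1\psi(\theta)\psi(\theta+a)\,d\theta=1-6\{a\}(1-\{a\})
\]
is an even Lipschitz function of $a$. Hence the covariances of $(G_s)$ converge to the stated ones, and $(G_s)$ converges in law to $(\xi_s)$ by the Lindeberg theorem. Each $\xi_s$ has variance one, so $\PP(G_s\le a_s\text{ for all }s)$ converges to $\PP(\xi_s\le a_s\text{ for all }s)$.
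\end{proof}

\begin{remark}
Theorems \ref{lln}--\ref{clt} need some heterogeneity of the velocities. If all velocities equal $v$ and all opening bids are $0$, then $q_t\in v(t+2\ZZ)$. Hence $|X_{t+1}-X_t|\ge v-u$ for every $t$ and $n$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{anstw}
R.~Adler, T.~Nowicki, G.~\'Swirszcz, C.~Tresser and S.~Winograd.
Error diffusion on acute simplices: invariant tiles.
\emph{Israel Journal of Mathematics}, 221, 2017.

\bibitem{by}
M.~L. Balinski and H.~P. Young.
\emph{Fair Representation}.
Brookings Institution Press, second edition, 2001.

\bibitem{cffm}
G.~Carinci, P.~A. Ferrari, C.~Franceschini and N.~Manelli.
Continuous auction models.
arXiv:2609.27645, 2026.

\bibitem{cjo}
J.-P. Conze, S.~Janson and A.~\"Oberg.
Frege's election method: discrepancy, invariant polygons and Farey geometry.
arXiv:2611.13996, 2026.

\bibitem{ht}
Z.~Huang and A.~Tian.
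Primitive periods in greedy chip-firing games.
arXiv:2610.08949, 2026.

\bibitem{janson}
S.~Janson.
Asymptotic bias of some election methods.
\emph{Annals of Operations Research}, 215, 2014. arXiv:1110.6369.

\bibitem{loynes}
R.~M. Loynes.
The stability of a queue with non-independent inter-arrival and service times.
\emph{Proceedings of the Cambridge Philosophical Society}, 58, 1962.

\bibitem{psk}
J.~P. Pinasco, N.~Saintier and M.~Kind.
Learning, mean field approximations, and phase transitions in auction models.
\emph{Dynamic Games and Applications}, 14, 2024.

\bibitem{volk}
D.~Volk.
Attractors of piecewise translation maps.
arXiv:1708.03780, 2017.

\end{thebibliography}

\end{document}
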